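# On the Worst-Case Dimension of Well-Conditioned Koopman Mappings for Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Manchester relate transverse contraction of a limit cycle in $\mathbb R^n$ to the existence of a Koopman mapping with $n-1$ observables. In this paper we determine how many observables are needed if the mapping must also be well conditioned. We consider exact $C^1$ Koopman mappings with a constant system matrix, and measure the condition number of the Jacobian on the cycle, in the normal directions. Let the period be $T$, and let the Euclidean transverse contraction rates lie in a positive interval of length $\Delta$. The worst-case number of observables needed for condition number $K\ge e^{10}$ is
$$(1+o(1))\,\frac{n-1}{\pi^2}\,\Delta T\,\ln\frac{\Delta T}{\ln K}$$
for fixed $n$, as $\Delta T/\ln K\to\infty$. For planar cycles with a given bound on the deviation of the rate from its mean, we find the worst-case condition number in every lifting dimension, up to a polynomial factor. Finally, for the van der Pol oscillator with parameter $\mu\to\infty$, condition number $\mu^c$ with fixed $c\ge4$ requires $(0.490\ldots+o(1))\,\mu^2\ln\mu$ observables, and this many suffice.

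## I. Introduction

Stability of a limit cycle can be certified by linear methods in two ways. Transverse contraction uses a metric in which displacements normal to the flow shrink [2]. The Koopman approach uses observables that vanish on the cycle and obey a stable linear time-invariant equation [3]. Yi and Manchester [1, Thms. 5 and 6] pass between the two, and their converse theorem uses only $n-1$ observables.

A certificate also has constants. The transient bound obtained from a Koopman mapping is proportional to its condition number, which [1, Thm. 6] does not estimate. The last step of that proof is a Floquet transformation, and its condition number can be exponential in the period even when the system contracts in the Euclidean metric with no overshoot. One may hope to repair this with the excess coordinates discussed in [1, Sec. VI-B]. We show that the repair is possible, and we find its exact asymptotic cost.

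Earlier work on exact Koopman mappings for limit cycles concerns existence, uniqueness and smoothness [3]–[6], or obstructions caused by several limit sets [7]. It is known that Floquet coordinates multiplied by harmonics of the phase span invariant spaces of observables [8]. Our constructions use these spaces, and the work lies in choosing an inner product on them. The Koopman–Hill method uses a related but approximate lifting, with truncation error bounds given in [9]. We are not aware of earlier bounds relating dimension and conditioning of exact liftings of a limit cycle.

The underlying extremal problem asks how fast a trigonometric polynomial can decrease from a peak. For polynomials of given *degree*, this is the theory of fast decreasing polynomials of Ivanov and Totik [10], [11], where a logarithmic factor for exponential decay already appears. Here only the *number of frequencies* is given, since the eigenvalues of the lifted system are free. In that setting the Turán–Nazarov inequality [12] gives a lower bound linear in $T$. To obtain the logarithm and the constant, we apply Blaschke products to a Laplace transform, a device familiar from Müntz–Szász theory.

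The paper makes three contributions.

1) For planar cycles, it gives the whole trade-off between dimension and conditioning, in closed form and up to a polynomial factor (Theorems 1 and 2).

2) In every fixed state dimension, it proves the worst-case law stated in the abstract (Theorem 3). In particular, no number of observables depending only on $n$ and the rate bounds keeps the condition number bounded.

3) It shows that the same law governs the van der Pol oscillator in the relaxation limit, and computes the constant (Theorem 4).

*Notation.* $|\cdot|$ is the Euclidean norm, and $s_{\max},s_{\min}$ are the extreme singular values of a tall matrix. We put $d=n-1$. For a function $p$ of period $T$, we write $\omega_k=2\pi k/T$ and denote the Fourier coefficients by $\hat p_k$.

Section II collects preliminaries. Section III treats planar cycles, and Section IV treats higher dimensions. Section V discusses the scope of the results, Section VI contains the van der Pol example, and Section VII concludes.

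## II. Preliminaries

Consider a forward complete system
$$\dot x=f(x),\qquad x\in\mathbb R^n,\quad n\ge2,\quad f\in C^2,$$
with flow $X(x,t)$ and Jacobian $F$. A *limit cycle* is a nonconstant periodic solution $\gamma$, of least period $T$, whose nontrivial Floquet multipliers lie in the open unit disc.

### A. Transverse Contraction

Let the columns of $E(t)\in\mathbb R^{n\times d}$ form a $T$-periodic $C^1$ orthonormal frame of $f(\gamma(t))^\perp$. Such a frame exists because the normal bundle is orientable. Normal displacements evolve by
$$\Psi(t,s)=E(t)^\top\frac{\partial X}{\partial x}(\gamma(s),t-s)\,E(s),$$
which is the transition matrix of $\dot\xi=(E^\top FE+\dot E^\top E)\xi$.

The *transverse rates* are the eigenvalues of $-\frac12E^\top(F+F^\top)E$ along $\gamma$. Since $\dot E^\top E$ is skew-symmetric, rates in $[\rho_1,\rho_2]$ imply
$$e^{-\rho_2(t-s)}|v|\le|\Psi(t,s)v|\le e^{-\rho_1(t-s)}|v|,\qquad t\ge s.\tag{1}$$
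For $\rho_1>0$ this is transverse contraction along $\gamma$ in the Euclidean metric.

### B. Koopman Mappings and Their Conditioning

**Definition 1.** A *Koopman mapping of dimension $N$* is a $C^1$ map $\phi$ from a neighborhood of $\gamma$ to $\mathbb R^N$, with Jacobian $\Phi$, such that $\phi=0$ and $\operatorname{rank}\Phi=d$ on $\gamma$, and
$$\Phi(x)f(x)=A\phi(x)$$
for a real Hurwitz matrix $A$. With $J(t)=\Phi(\gamma(t))E(t)$, its *condition number* is
$$\operatorname{cond}\phi=\operatorname{cond}J=\frac{\max_ts_{\max}(J(t))}{\min_ts_{\min}(J(t))}.$$

For $N=d$, the conditions on $\phi$ are T1 and T2 of [1]. The condition number quantifies the rank condition T1, which is also imposed on the cycle.

A *lift* of $\Psi$ is a real matrix $A$ together with a continuous $T$-periodic $J(t)\in\mathbb R^{N\times d}$ of rank $d$ such that
$$J(t)\Psi(t,0)=e^{At}J(0).\tag{2}$$
Rescaling time, or multiplying $\Psi(t,s)$ by $e^{c(t-s)}$, does not change the dimensions and condition numbers that lifts can have.

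**Lemma 1.** Every Koopman mapping gives a lift. Conversely, every lift with $A$ Hurwitz comes from a Koopman mapping defined on the whole basin of $\gamma$.

*Proof.* On $\gamma$ we have $\Phi f=0$, so $\Phi=JE^\top$. Differentiating $\phi(X(x,t))=e^{At}\phi(x)$ at $x=\gamma(0)$ gives (2).

The converse follows the standard construction in [4], [5]. Let $\Sigma$ be a small forward invariant piece of the strong stable manifold of the fixed point $\gamma(0)$ of $X(\cdot,T)$. It is a $C^2$ cross-section with constant return time $T$.

Hartman's theorem [13] states that a $C^2$ local diffeomorphism is $C^1$ conjugate to its derivative near a fixed point at which all eigenvalues lie in the open unit disc. Hence, after shrinking $\Sigma$, there is a $C^1$ map $\psi:\Sigma\to\mathbb R^d$ with
$$\psi(X(y,T))=\Psi(T,0)\psi(y),$$
which vanishes at $\gamma(0)$ and whose derivative there is the restriction of $E(0)^\top$.

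For $x$ in the basin, choose $t\ge0$ with $X(x,t)\in\Sigma$, and set
$$\phi(x)=e^{-At}J(0)\,\psi(X(x,t)).$$
Two choices of $t$ differ by a multiple of $T$, and $J(0)\Psi(T,0)=e^{AT}J(0)$. So $\phi$ is well defined. It is $C^1$ by the implicit function theorem, it vanishes on $\gamma$, and $\phi(X(x,t))=e^{At}\phi(x)$. Finally $\Phi(\gamma(0))=J(0)E(0)^\top$, so by (2) its lift is the given one. ∎

### C. Analytic Functions in a Strip

Let $\mathcal S_h=\{|\operatorname{Re}\zeta|<h\}$ and $\kappa=\pi/(4h)$. For $\lambda\in\mathcal S_h$ put
$$b_\lambda(\zeta)=\frac{\sin\kappa(\zeta-\lambda)}{\cos\kappa(\zeta+\bar\lambda)}.$$
In the variable $e^{2i\kappa\zeta}$ this is a Möbius map of the right half-plane onto the unit disc. Thus $b_\lambda$ maps $\mathcal S_h$ conformally onto the disc and sends $\lambda$ to $0$. With $D=|\operatorname{Im}(\zeta-\lambda)|$,
$$|b_\lambda(\zeta)|^2=\frac{\sin^2\kappa(\operatorname{Re}\zeta-\operatorname{Re}\lambda)+\sinh^2\kappa D}{\cos^2\kappa(\operatorname{Re}\zeta+\operatorname{Re}\lambda)+\sinh^2\kappa D}\ \ge\ \tanh^2\kappa D.\tag{3}$$
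Equality holds when $\zeta$ and $\lambda$ are both imaginary. If $G$ is bounded and analytic in $\mathcal S_h$ and vanishes on a countable set $Z$, repeated use of the Schwarz lemma gives
$$|G(\zeta)|\le\sup|G|\cdot\prod_{\lambda\in Z}|b_\lambda(\zeta)|.\tag{4}$$

**Lemma 2.** Let $b$ be analytic in $\mathcal S_h$, with $|b|\le1$ and $b(\bar\zeta)=\overline{b(\zeta)}$. Put
$$G(\zeta)=b(\zeta)e^{\zeta^2},\qquad p(t)=\frac1{2\pi}\int_{\mathbb R}G(i\omega)e^{i\omega t}d\omega .$$
Then $p$ is real, $\int_{\mathbb R}p(t)e^{-\zeta t}dt=G(\zeta)$ in $\mathcal S_h$, and
$$|p(t)|\le\frac{e^{h^2}}{2\sqrt\pi}e^{-h|t|},\qquad|\dot p(t)|\le\frac1{2\pi},\qquad\int_{\mathbb R}p(t)^2e^{2h|t|}dt\le\frac{e^{2h^2}}{\sqrt{2\pi}}.$$

*Proof.* The symmetry of $b$ makes $p$ real. Shifting the contour shows that, for $|x|<h$, the function $p(t)e^{-xt}$ is the inverse Fourier transform of $\omega\mapsto G(x+i\omega)$. Moreover $|G(x+i\omega)|\le e^{h^2-\omega^2}$. The first and third bounds follow from the $L^1$ estimate and Plancherel's theorem as $x\to\pm h$. The second follows from $\int|\omega|e^{-\omega^2}d\omega=1$. ∎

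## III. Main Results for Planar Cycles

Both bounds in this section are expressed through
$$\Theta(\sigma,m)=\prod_{k>m}\coth^2\frac{\pi^2k}{2\sigma},\qquad m=0,1,2,\dots$$

### A. Good Conditioning Requires Many Observables

We begin with an inequality in which the location of the frequencies plays no role.

**Lemma 3.** Let $p$ be a $T$-periodic trigonometric polynomial with at most $2m+1$ nonzero coefficients. Suppose that $p(0)=1$ and $|p(t)|\le Me^{-\alpha|t|}$ for $|t|\le T/2$, where $\alpha>0$. Then
$$M\ge\frac{\Theta(\alpha T,m)}{2m+1}.$$

*Proof.* The function
$$G(\zeta)=\frac1T\int_{-T/2}^{T/2}p(t)e^{-\zeta t}dt$$
is bounded by $M$ in $\mathcal S_\alpha$, and $G(i\omega_k)=\hat p_k$. Since $\sum_k\hat p_k=1$, some $k_*$ has $|\hat p_{k_*}|\ge1/(2m+1)$. By (3) and (4),
$$\frac1{2m+1}\le M\prod_{k:\ \hat p_k=0}\tanh\frac{\pi^2|k-k_*|}{2\alpha T}.$$
At most $2m$ of the indices $k\ne k_*$ are missing from the product. The product is largest when these are the $2m$ indices nearest to $k_*$, and it then equals $1/\Theta(\alpha T,m)$. ∎

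The example is an oscillator that contracts slowly for half of each period and quickly for the other half. We write it in any dimension, for use in Section IV.

Let $\sigma=\alpha T\ge2$. Choose a smooth, odd, $T$-periodic function $\nu$ with $0\le\nu\le1$ on $[0,T/2]$ and $\nu=1$ on $[\frac1{4\alpha},\frac T2-\frac1{4\alpha}]$. With $R=T/2\pi$, introduce coordinates on the tube $|\xi|\le R/2$ by
$$x_1+ix_2=(R+\xi_1)e^{i\theta/R},\qquad(x_3,\dots,x_n)=(\xi_2,\dots,\xi_d).$$
For distinct numbers $c_1,\dots,c_d>\alpha$, consider
$$\dot\theta=1,\qquad\dot\xi_j=-(c_j+\alpha\nu(\theta))\,\xi_j,\tag{5}$$
extended to a smooth, compactly supported vector field. The circle $\xi=0$ is a limit cycle with transverse rates $c_j+\alpha\nu(t)$.

Contraction of (5) is easy to certify. The differentials $\eta_j=\delta\xi_j+\alpha\nu(\theta)\xi_j\,\delta\theta$ satisfy $\dot\eta_j=-(c_j+\alpha\nu)\eta_j$. So $\sum_j\eta_j^2$ is a semidefinite contraction metric on the whole tube, and on the cycle it is the Euclidean normal metric.

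**Theorem 1.** Every Koopman mapping of (5) of dimension $N\le d(2m+1)$ satisfies
$$\operatorname{cond}\phi\ge\frac{\Theta(\sigma,m)}{2(2m+1)}.$$

*Proof.* The function $w(t)=\exp(-\alpha\int_0^t\nu)$ is even and $T$-periodic, and $w(t)\le2e^{-\alpha|t|}$ for $|t|\le T/2$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. By (2),
$$z_j(t):=e^{(A+c_jI)t}J(0)e_j=w(t)J(t)e_j .$$
Hence $z_j$ is $T$-periodic. Its $k$th Fourier coefficient can be nonzero only if $-c_j+i\omega_k$ is an eigenvalue of $A$.

The $c_j$ are distinct and $A$ has at most $N$ eigenvalues. So some $z_j$ has at most $2m+1$ nonzero coefficients. Apply Lemma 3 to $p(t)=z_j(0)^\top z_j(t)/|z_j(0)|^2$, with $M=2\operatorname{cond}\phi$. ∎

### B. The Bound Is Attained in the Plane

A planar cycle has a single transverse rate $a(t)$. Its mean $\bar a$ is positive, and $\Psi(t,s)=\exp(-\int_s^ta)$.

**Theorem 2.** Consider a planar limit cycle with $|a(t)-\bar a|\le\alpha$ and $\sigma=\alpha T\ge2$. For every $N=2m+1$, there is a Koopman mapping of dimension $N$ on its basin with
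$$\operatorname{cond}\phi\le9\,(\sigma+N)^{3/2}\,\Theta(\sigma,m).$$

*Proof.* Rescale time so that $\alpha=1$ and $T=\sigma$, and write $\Theta=\Theta(\sigma,m)$. In $\mathcal S_1$ let $b=\prod_{k>m}b_{i\omega_k}b_{-i\omega_k}$. The product converges locally uniformly, and
$$b(i\omega)=\prod_{k>m}\tanh\frac{\pi(\omega_k-\omega)}4\,\tanh\frac{\pi(\omega_k+\omega)}4 .$$
Thus $b(i\omega_j)$ vanishes for $|j|>m$ and is positive for $|j|\le m$. Also $b(0)=1/\Theta$.

Take $G$ and $p$ from Lemma 2. By Poisson summation,
$$P(t):=\sum_{k\in\mathbb Z}p(t+kT)=\frac1T\sum_{|j|\le m}G(i\omega_j)\cos\omega_jt .$$
The first expression and $T\ge2$ give $|P(t)|\le2e^{-|t|}$ for $|t|\le T/2$. The second has positive coefficients. Since $\cos1>1/2$, it gives
$$P(t)\ge\frac{P(0)}2\ge\frac1{2T\Theta}\qquad\text{for }|t|\le\eta:=\frac1{\max(2,\omega_m)}.$$

Put $w(t)=e^{\bar at}\Psi(t,0)$. It is $T$-periodic, and $w(s)/w(t)\le e^{|s-t|}$. Let $V\subset L^2(\mathbb R/T\mathbb Z)$ consist of the products $wQ$, where $Q$ is a real trigonometric polynomial of degree at most $m$. This is a Euclidean space of dimension $N$. Define
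$$e^{At}(wQ)=e^{-\bar at}\,w\,Q(\cdot-t),\qquad J(t)=\frac{w\,P(\cdot-t)}{w(t)}\in V.$$
Then (2) holds, and the eigenvalues of $A$ have real part $-\bar a$.

Integrating over $|s-t|\le T/2$ for the upper bound, and over $|s-t|\le\eta$ for the lower bound, we obtain
$$\frac{\sqrt{2\eta}\,e^{-1/2}}{2T\Theta}\le\|J(t)\|\le2\sqrt T .$$
The ratio of the two bounds is $4e^{1/2}T\sqrt{\max(T,\pi m)}\,\Theta\le9(\sigma+N)^{3/2}\Theta$. Lemma 1 completes the proof. ∎

**Remark 1** (*closed form*). Let $K_*(\sigma,N)$ be the supremum, over the cycles in Theorem 2, of the infimal condition number in dimension at most $N$. The planar system (5) is one of these cycles. Hence
$$\ln K_*(\sigma,N)=\frac{4\sigma}{\pi^2}\,\chi_2\!\left(e^{-\pi^2N/(2\sigma)}\right)+O(\ln(\sigma+N)),\tag{6}$$
where $\chi_2(y)=\sum_{j\text{ odd}}y^j/j^2$ is Legendre's chi function.

To check (6), compare the sum defining $\ln\Theta$ with the integral over $k\ge N/2$, and use $\ln\coth x=2\sum_{j\text{ odd}}e^{-2jx}/j$. The summands decrease and are $O(\ln\sigma)$, so the error is $O(\ln\sigma)$. Even $N$ follow by monotonicity.

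Since $\chi_2(1)=\pi^2/8$, any $N=o(\sigma)$ gives $K_*=e^{(1/2+o(1))\sigma}$ as $\sigma\to\infty$. Thus $o(\sigma)$ observables do not even improve the exponent obtained with the single observable of [1, Thm. 6].

## IV. Extension to Higher Dimensions

For $n>2$ the monodromy matrix may be non-normal, defective, or without a real logarithm. The next construction requires no assumption on it.

### A. Rate Bounds Imply a Well-Conditioned Lift

**Proposition 1.** Let $\Psi$ be the transition matrix of a continuous $T$-periodic linear system in $\mathbb R^d$, satisfying (1) with real $\rho_1<\rho_2$. Put $\sigma=(\rho_2-\rho_1)T/2$, and let $1\le\ell\le\sigma/20$. Then there is a lift with $\operatorname{cond}J\le e^{10\ell}$ and
$$N\le d\left[\sigma+\frac{2(\sigma+20\ell)}{\pi^2}\ln\frac{12d\sigma}\ell\right],$$
in which every eigenvalue of $A$ is a Floquet exponent.

*Proof.* After the normalizations that follow (2), we may assume that $T=\sigma$ and
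$$e^{-|t-s|}|v|\le|\Psi(t,s)v|\le e^{|t-s|}|v|\qquad\text{for all }t,s.$$
Write $\Psi(t,0)=Q(t)e^{Bt}$, with $B$ complex and $Q$ invertible and $T$-periodic. Let $\Lambda$ be the multiset of eigenvalues of the matrices $B_j=B-i\omega_jI$, $j\in\mathbb Z$, counted with algebraic multiplicity. These are the Floquet exponents. They form $d$ progressions of step $2\pi i/T$ in $|\operatorname{Re}\lambda|\le1$, and $\Lambda$ is invariant under conjugation. Put
$$\varepsilon=\frac{20\ell}T\le1,\qquad h=1+\varepsilon,\qquad W=1+\frac{2h}\pi\ln\frac{12dT}\ell .$$

*Step 1: a kernel that removes the high exponents.* In $\mathcal S_h$ define
$$b=\prod_{\lambda\in\Lambda,\ |\operatorname{Im}\lambda|>W}\left(-b_\lambda b_{-\bar\lambda}\right).$$
The factor indexed by $\lambda$ equals $-\tan\kappa(\zeta-\lambda)\tan\kappa(\zeta+\bar\lambda)$. It tends to $1$ exponentially as $|\operatorname{Im}\lambda|\to\infty$, locally uniformly in $\zeta$. On the imaginary axis it equals $|b_\lambda|^2$. So $b$ satisfies the assumptions of Lemma 2, and $b(i\omega)\ge0$.

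We have $\ln\coth x\le3e^{-2x}$ whenever $e^{-2x}\le1/2$. For $|\omega|\le1$, (3) therefore gives
$$-\ln b(i\omega)\le6\sum_{|\operatorname{Im}\lambda|>W}e^{-2\kappa(|\operatorname{Im}\lambda|-1)}\le\frac{12d\,e^{-2\kappa(W-1)}}{1-e^{-\pi^2/(hT)}}\le12dT\,e^{-2\kappa(W-1)}=\ell .$$
Take $G$ and $p$ from Lemma 2. Then $p(0)\ge e^{-\ell}/9$. Since $h\le2$, that lemma yields
$$|p(u)|\le16e^{-h|u|},\qquad\int p^2e^{2h|u|}du\le1200,\qquad p(u)\ge\frac{e^{-\ell}}{18}\ \text{ for }|u|\le\frac{e^{-\ell}}3.\tag{7}$$

*Step 2: the lift.* Define $J(t):\mathbb R^d\to L^2(\mathbb R/T\mathbb Z;\mathbb R^d)$ by
$$(J(t)v)(s)=\sum_{k\in\mathbb Z}p(t-s-kT)\,\Psi(s+kT,t)v .\tag{8}$$
The series converges uniformly by (7), and it is $T$-periodic in both $t$ and $s$. We have
$$Q(s)^{-1}(J(t)\Psi(t,0)v)(s)=\sum_kp(t-s-kT)\,e^{B(s+kT)}v .$$
As a function of $s$, this has $j$th Fourier coefficient
$$\frac1T\int_{\mathbb R}p(t-s)e^{B_js}v\,ds=\frac1T\,e^{B_jt}G(B_j)v .\tag{9}$$

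Let $U_j$ be the sum of the generalized eigenspaces of $B_j$ for the eigenvalues with $|\operatorname{Im}\lambda|\le W$. At every other eigenvalue, $G$ vanishes to at least the algebraic multiplicity. Hence $G(B_j)$ has range in $U_j$. All the functions (8) therefore belong to
$$\mathcal U=\Big\{s\mapsto Q(s)\sum_je^{i\omega_js}u_j:\ u_j\in U_j\Big\},$$
whose complex dimension is at most $d(1+WT/\pi)$. Define $A$ on $\mathcal U$ by $u_j\mapsto B_ju_j$. Then (9) gives (2).

Let $V$ be the real span of the functions (8). It is invariant under $e^{At}$ by (2). Its elements are real-valued, so $\dim_{\mathbb R}V\le\dim_{\mathbb C}\mathcal U$. Restricting $A$ to $V$ and choosing an orthonormal basis gives a real lift with the stated dimension and eigenvalues.

*Step 3: conditioning.* Let $|v|=1$ and $|t-s|\le T/2$, and put $u_k=t-s-kT$. The $k$th term of (8) has norm at most $|p(u_k)|e^{h|u_k|}e^{-\varepsilon|u_k|}$. Since $\varepsilon T\ge20$, we have $\sum_ke^{-2\varepsilon|u_k|}\le2$. The Cauchy–Schwarz inequality and integration in $s$ give
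$$\|J(t)v\|^2\le2\int p^2e^{2h|u|}du\le50^2 .$$

Now let $|t-s|\le e^{-\ell}/3$. The term $k=0$ has norm at least $e^{-1/3}e^{-\ell}/18$, and the other terms total at most $33e^{-10\ell}$. Thus $|(J(t)v)(s)|\ge e^{-\ell}/30$ on this interval, and $\|J(t)v\|\ge e^{-3\ell/2}/37$. It follows that $\operatorname{cond}J\le1850\,e^{3\ell/2}\le e^{10\ell}$. ∎

### B. The Worst-Case Number of Observables

**Theorem 3.** Fix $n\ge2$. Let $0<\rho_1<\rho_2$, $\Delta=\rho_2-\rho_1$ and $K\ge e^{10}$. Let $N_*$ be the least integer such that every limit cycle in $\mathbb R^n$ with period $T$ and transverse rates in $[\rho_1,\rho_2]$ has a Koopman mapping of dimension at most $N_*$ and condition number at most $K$. Then, as $\Delta T/\ln K\to\infty$,
$$N_*=(1+o(1))\,\frac{n-1}{\pi^2}\,\Delta T\,\ln\frac{\Delta T}{\ln K}.$$

*Proof.* The upper bound follows from Proposition 1 with $\ell=(\ln K)/10$, together with Lemma 1.

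For the lower bound, put $\sigma=\Delta T/2-1$. Take (5) with $\alpha=\sigma/T$ and with distinct $c_j$ within $1/T$ of $(\rho_1+\rho_2)/2$. Its rates lie in $[\rho_1,\rho_2]$. Fix $\eta\in(0,1)$ and let
$$m=\Big\lfloor(1-\eta)\frac\sigma{\pi^2}\ln\frac\sigma{\ln K}\Big\rfloor .$$
Since $\ln\coth x\ge2e^{-2x}$,
$$\ln\Theta(\sigma,m)\ge\frac{4\sigma}{\pi^2}\,e^{-\pi^2(m+1)/\sigma}\ge c\,\sigma^\eta(\ln K)^{1-\eta}$$
for an absolute constant $c>0$.

As $\sigma/\ln K\to\infty$, the ratios of the right-hand side to $\ln K$ and to $\ln\sigma$ both tend to infinity. Eventually, therefore, $\Theta(\sigma,m)>2(2m+1)K$. Theorem 1 then gives $N_*>d(2m+1)$. Letting $\eta\to0$ finishes the proof. ∎

## V. Discussions

### A. The Resulting Contraction Metric

The metric built from a Koopman mapping in [1, Thm. 5] is $\Phi^\top P\Phi$, where $P$ is a Lyapunov matrix for $A$. For any $P\succ0$, the map $P^{1/2}\phi$ is again a Koopman mapping. So the lower bounds apply to this metric for every choice of $P$.

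In the other direction, let $A^\top P+PA=-I$. By (2),
$$|P^{1/2}J(s)v|^2=\int_s^\infty|J(t)\Psi(t,s)v|^2dt .$$
If (1) holds with $\rho_1>0$, it follows that $\operatorname{cond}(P^{1/2}\phi)\le\sqrt{\rho_2/\rho_1}\,\operatorname{cond}\phi$. The upper bounds thus carry over to the metric with a loss independent of $T$.

### B. Embeddings of the Full State

Koopman models often encode the phase as well, so that $\phi$ does not vanish on $\gamma$ and $A$ has imaginary eigenvalues [6]. This does not avoid Theorem 1. The linearized flow of (5) maps normal spaces to normal spaces, so (2) holds for every $C^1$ solution of $\Phi f=A\phi$. The proof of Theorem 1 uses nothing else about $\phi$ or $A$.

## VI. Example: The van der Pol Oscillator

The lower bound for (5) comes from an abrupt increase of the contraction rate. The same feature appears at the jumps of
$$\ddot x+\mu(x^2-1)\dot x+x=0,\tag{10}$$
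which we regard as a planar system with state $(x,\dot x)$.

### A. A Localized Form of Lemma 3

For (10), the relevant decay rates hold only on part of the period. Exact zeros of the transform are then replaced by very small values.

**Lemma 4.** For any $\alpha_+,\alpha_-,\delta>0$ there is a constant $C$ with the following property. Let $S\ge2$ and $\ell\ge\ln S$. Let $p$ be an $S$-periodic trigonometric polynomial with at most $N$ nonzero coefficients, with $p(0)=1$ and
$$|p(t)|\le e^\ell\max\{e^{-\alpha_+t},\,e^{-\alpha_-(S-t)},\,e^{-\delta S}\},\qquad0\le t\le S.$$
Then
$$N\ge\frac{\alpha_++\alpha_-}{\pi^2}\,S\ln\frac S\ell-CS .$$

*Proof.* Decrease $\delta$ so that $I=[-\delta S/\alpha_-,\ \delta S/\alpha_+]$ has length at most $S$. By enlarging $C$, we may assume that $S$ is large, $\ell\le\delta S/12$ and $N\le S^2$. Put
$$G(\zeta)=\frac{e^{-\ell}}S\int_Ip(t)e^{-\zeta t}dt .$$
Then $|G|\le1$ in the strip $-\alpha_+<\operatorname{Re}\zeta<\alpha_-$. With $\omega_k=2\pi k/S$, we also have $|G(i\omega_k)-e^{-\ell}\hat p_k|\le e^{-\delta S}$. Choose $k_*$ with $|\hat p_{k_*}|\ge1/N\ge e^{-2\ell}$.

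Translate the factors $b_\lambda$ to this strip, so that $\kappa=\pi/(2\alpha_++2\alpha_-)$. For imaginary $\zeta,\lambda$ at distance $D$, formula (3) gives
$$\tanh\kappa D\le|b_\lambda(\zeta)|\le\exp(-c_0e^{-2\kappa D}),\tag{11}$$
where $c_0=\frac12\cos^2\kappa(\alpha_+-\alpha_-)>0$.

Let $r=\lceil\eta S\rceil$, with $\eta>0$ to be fixed. Choose a set $Z$ of $r$ points $i\omega_k$ with $\hat p_k=0$ and $|k-k_*|\le(N+r)/2+1$. Put $\Pi=\prod_{\lambda\in Z}b_\lambda$ and $\Pi_\lambda=\Pi/b_\lambda$. If $\eta$ is small enough in terms of $\kappa$ and $\delta$, then for $\lambda\in Z$
$$|\Pi_\lambda(\lambda)|\ge\prod_{j=1}^r\tanh^2\frac{2\pi\kappa j}S\ge\Big(\frac{\pi\kappa r}{eS}\Big)^{2r}\ge e^{-\delta S/2}.$$
Hence the interpolant $H=\sum_{\lambda\in Z}G(\lambda)\Pi_\lambda/\Pi_\lambda(\lambda)$ is bounded by $re^{-\delta S/2}\le1$ in the strip.

The difference $G-H$ vanishes on $Z$, so $|G-H|\le2|\Pi|$ by (4). At $i\omega_{k_*}$ this gives
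$$2|\Pi(i\omega_{k_*})|\ge e^{-3\ell}-e^{-\delta S}-re^{-\delta S/2}\ge\tfrac12e^{-3\ell}.$$
Combining this with the upper bound in (11), we get
$$c_0\,r\exp\Big(-\frac{\pi^2(N+r+2)}{(\alpha_++\alpha_-)S}\Big)\le3\ell+\ln4 .$$
Taking logarithms proves the claim. ∎

### B. The Number of Observables

**Theorem 4.** Let $N(\mu,K)$ be the least dimension of a Koopman mapping for the limit cycle of (10) with condition number at most $K$. If $\mu\to\infty$, $K\ge\mu^4$ and $\ln K=o(\mu^2)$, then
$$N(\mu,K)=(1+o(1))\,\frac{9-6\ln2}{2\pi^2}\,\mu^2\ln\frac{\mu^2}{\ln K}.$$
In particular, $N(\mu,\mu^c)\sim\frac{9-6\ln2}{\pi^2}\,\mu^2\ln\mu$ for each fixed $c\ge4$.

*Proof.* With $y=\dot x/\mu+x^3/3-x$, the equation becomes
$$\dot x=\mu(y-x^3/3+x),\qquad\dot y=-x/\mu .$$
We use the following classical facts about its cycle; see [14].

- With $L=T/2$, we have $\gamma(t+L)=-\gamma(t)$. The time origin can be chosen so that $x(0)=0$ and $x>0$ on $(0,L)$.
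- In the $(x,y)$-plane, the cycle converges in Hausdorff distance to a curve $\Gamma_0$. This curve consists of the arcs $y=x^3/3-x$, $1\le|x|\le2$, and the segments $[-1,2]\times\{2/3\}$ and $[-2,1]\times\{-2/3\}$.
- We have $L/\mu\to\tau_0=3/2-\ln2$. For $0<\tau<\tau_0$, $x(\mu\tau)$ converges to a continuous function $x_0(\tau)$ that decreases strictly from $2$ to $1$.

*Step 1: the transverse dynamics.* Put $q(t)=\mu(x(t)^2-1)$. It has period $L$, and we denote its mean by $\bar q$. Liouville's formula gives
$$\Psi(t,s)=\frac{|f(\gamma(s))|}{|f(\gamma(t))|}\exp\Big(-\int_s^tq\Big).\tag{12}$$
On the cycle, $|f|=|(\dot x,\ddot x)|=O(\mu^2)$. Equation (10) gives $|x|+|y|=O(\mu|f|)$, and $\Gamma_0$ avoids the origin, so $1/|f|=O(\mu)$. The ratio of speeds in (12) is therefore $O(\mu^3)$.

Fix a small $\varepsilon>0$. We claim that there are $\delta,C>0$ such that, for large $\mu$:

(a) $q\ge(3-\varepsilon)\mu$ on $[C/\mu,\delta\mu]$, and $q\le\varepsilon\mu$ on $[L-\delta\mu,L]$;

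(b) $-\mu\le q\le(3+\varepsilon)\mu$ everywhere, and the set $\{t\in[0,L]:q<-\varepsilon\mu\}$ has measure at most $C/\mu$.

Since $|\dot y|\le3/\mu$, we have $y\ge2/3-4\delta$ on $[0,\delta\mu]$ and $y\le-2/3+4\delta$ on $[L-\delta\mu,L]$. Take $\delta$ small. On the second interval, closeness to $\Gamma_0$ and $x\ge0$ force $x^2\le1+\varepsilon$. On the first interval, any point with $x^2\le4-\varepsilon$ is close to the upper segment, and there $\dot x\ge c\mu$ for some $c=c(\varepsilon)>0$. This proves (a).

For (b), the bounds on $q$ follow from the shape of $\Gamma_0$. On $(0,L)$, any point with $x^2\le1-\varepsilon$ is close to one of the two segments. There $|\dot x|\ge c\mu$, and $\dot x$ has the sign of $y$. Since $y$ decreases on $(0,L)$, this region is crossed only twice. The claim follows.

Put $g=x_0^2-1$, and let $\bar g\in(0,3)$ be its mean on $(0,\tau_0)$. The function $w(t)=\exp(-\int_0^t(q-\bar q))$ has period $L$. By dominated convergence, $\bar q/\mu\to\bar g$ and
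$$\mu^{-2}\ln w(\mu\tau)\to-\int_0^\tau(g-\bar g),$$
uniformly on compact subsets of $(0,\tau_0)$. The limit is negative because $g$ decreases strictly.

Set $S=\mu L$, $\alpha_+=3-\bar g-2\varepsilon$ and $\alpha_-=\bar g-2\varepsilon$. Using (a) near the ends of $[0,L]$ and the limit above in between, we obtain constants $C',\delta'>0$ with
$$w(t/\mu)\le C'\max\{e^{-\alpha_+t},\,e^{-\alpha_-(S-t)},\,e^{-\delta'S}\},\qquad0\le t\le S.\tag{13}$$

*Step 2: the lower bound.* Take a Koopman mapping of dimension $N$ and condition number at most $K$. The function
$$z(t)=e^{(A+\bar qI)t}J(0)=e^{\bar qt}\,\Psi(t,0)J(t)$$
is $2L$-periodic and has at most $N$ nonzero Fourier coefficients. By (12), $|z(t)|\le O(K\mu^3)\,w(t)\,|z(0)|$.

One of the two functions $z_\pm(t)=\frac12(z(t)\pm z(t+L))$ has $|z_\pm(0)|\ge|z(0)|/2$. For that sign put $p(t)=z_\pm(0)^\top z_\pm(t)/|z_\pm(0)|^2$, and multiply by $e^{i\pi t/L}$ if the sign is negative. Then $p$ is $L$-periodic with at most $N$ nonzero coefficients. It satisfies $p(0)=1$ and $|p|\le O(K\mu^3)\,w$.

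By (13) and $K\ge\mu^4$, Lemma 4 applies to $p(t/\mu)$ with $\ell=2\ln K$ when $\mu$ is large. Hence
$$N\ge\frac{3-4\varepsilon}{\pi^2}\,S\ln\frac S{2\ln K}-O(S).$$

*Step 3: the upper bound.* Let $q_0$ be $\max(q,-\varepsilon\mu)$ minus the constant that makes its mean equal to $\bar q$. By (b), this constant is $O(1/\mu)$. So $q_0$ takes values in $[-2\varepsilon\mu,(3+\varepsilon)\mu]$, and $\int_0^t(q-q_0)=O(1)$.

Put $\Psi_0(t,s)=\exp(-\int_s^tq_0)$. By (12), $\Psi(t,s)=u(t)\Psi_0(t,s)/u(s)$ for a positive $L$-periodic function $u$ with $\max u/\min u=O(\mu^3)$.

Apply Proposition 1 to $\Psi_0$ with period $L$, $\sigma=3(1+\varepsilon)S/2$ and $\ell=(\ln K)/50$. If $(A,J_0)$ is the resulting lift, then $(A,J_0/u)$ is a lift of $\Psi$, and $A$ is Hurwitz. Its condition number is $O(\mu^3K^{1/5})$, which is at most $K$ for large $\mu$. By Lemma 1,
$$N(\mu,K)\le(1+o(1))\,\frac{3(1+\varepsilon)}{\pi^2}\,S\ln\frac S{\ln K}.$$

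Since $S\sim\tau_0\mu^2$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

**Remark 2.** For $N=1$, equation (2) makes $J(t)$ a constant multiple of $e^{-\bar qt}/\Psi(t,0)$. By (12) and (13), the principal Koopman eigenfunction of (10) therefore has condition number exponential in $\mu^2$.

## VII. Concluding Remarks

We have quantified the passage from transverse contraction to a Koopman mapping. For a fixed state dimension, a fixed interval of positive rates and a fixed condition number $K\ge e^{10}$, the $n-1$ observables of [1] must be replaced in the worst case by asymptotically $(n-1)\Delta T\ln T/\pi^2$ observables. That many always suffice.

The results concern exact liftings with a constant system matrix. The mappings we construct are $C^1$ on the whole basin, but their conditioning is controlled only on the cycle. We have not treated conditioning on a tube of prescribed width, or an analogue of formula (6) for $n>2$.
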